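# Recovering POMDPs from the Average Rewards of Memoryless Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral algorithms for partially observable Markov decision processes (POMDPs) estimate a hidden-state model from trajectories in order to maximize the average reward $\eta(\pi)$ over memoryless policies. We ask how much of the model is contained in the function $\eta$ itself. With three or more actions, $\eta$ generically determines the observation matrix and the linear program of the hidden MDP. This holds for any number of states, even with binary observations. Nothing more can be determined, and the statement fails with two actions. For a full-rank observation matrix and at least six actions, we give a spectral method that recovers these objects from three derivatives of $\eta$ at one policy, with smoothed polynomial sample complexity. It yields $\widetilde O(\sqrt N)$ regret, with polynomial constants, for a learner that sees only the total reward of each episode.

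## 1 Introduction

A reinforcement learning agent is judged by one number, its long-run reward. Model-based agents improve this number by estimating the environment and planning in the estimate. Black-box agents deploy a policy, record how well it did, and try another. The second approach is the only one available when observations and actions are not logged.

The two approaches seem furthest apart when the state is hidden. Azizzadenesheli, Lazaric and Anandkumar (2016) reconstruct a POMDP from correlations among three consecutive steps of a trajectory. Their algorithm, SM-UCRL, uses the reconstruction to maximize the average reward $\eta(\pi;M)$ over memoryless policies.

This raises a converse question: **does the objective $\eta(\cdot\,;M)$ determine the model $M$?** A value of $\eta$ contains no observation, no action and no temporal correlation, so there are no views to decompose. One might expect many unrelated models to share an objective, and the hidden state to be more than the task requires. We show that learning the objective generically amounts to learning the sensor and the entire steady-state behavior of the hidden MDP.

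### 1.1 Summary of Results

The *steady-state program* of a POMDP is the usual linear program of its hidden MDP: the polytope of stationary state-action frequencies, together with the average reward on it.

**Theorem (Informal Result on Identifiability).** *Fix any observation matrix with distinct columns and $A\ge3$ actions. For generic transitions and rewards, a POMDP with no more states has the same function $\eta$ if and only if, up to relabeling, it has the same observation matrix and steady-state program. For $A=2$ this fails on an open set.*

Thus average rewards reveal what would be gained by observing the state. We also show that they do not reveal what would be gained by using memory.

**Theorem (Informal Result on Learning and Regret).** *Let $A\ge6$ and let the observation matrix have full column rank. Under a generic nondegeneracy condition, episode totals from $n$ steps suffice to estimate that matrix and the program in polynomial time with error $\widetilde O(1/\sqrt n)$. They also suffice for regret $\widetilde O(\sqrt N)$ over $N$ steps against the best memoryless policy. The constants are polynomial in the dimensions, a mixing parameter and the condition numbers.*

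The one new condition number is polynomially bounded after a small random perturbation of the model (Prop. 7).

**Analysis of identifiability.** The function $\eta$ is a ratio of two determinants. Their common complex zeros form two irreducible components, one attached to the stationary distribution and one to the value function. Each component determines a matrix representation of $\eta$. A third action tells the two apart.

**Analysis of the learning algorithm.** With $X$ states, the gradient and Hessian of $\eta$ span a space of dimension only $2X-1$. For each state, this space contains the outer product of its observation law and its advantage vector. We extract these products by linear algebra and read the dynamics from the third derivative.

### 1.2 Related Work

The spectral approach of Azizzadenesheli et al. (2016) has been extended to strategic exploration (Jin et al., 2020) and to belief-based policies (Xiong et al., 2022; Russo et al., 2025). These methods all use sequences of observations and actions.

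Grinberg and Precup (2013) proved that $\eta$ is rational. Müller and Montúfar (2022) gave determinantal formulas and studied its critical points. We solve the corresponding inverse problem. In fully observed MDPs, reward shaping is a classical ambiguity (Ng et al., 1999). Batra (2026) finds a linear ambiguity in the transitions, similar to ours, when the optimal actions are known for every reward function. Here there is one unknown reward function and the states are hidden.

The closest learning result is by Zhuo et al. (2026), who study episodic MDPs in which only the total reward is revealed. Their square-root regret bound is exponential in the horizon, and they prove this necessary in the worst case. We obtain polynomial constants on nondegenerate instances, with hidden states and without resets.

Several of our tools have precedents:

- The link between determinantal representations and codimension-two subvarieties is classical (Beauville, 2000). Transposition is a known ambiguity for principal minors (Loewy, 1986).
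- Lemma 5 is a form of the perturbation formula of Schweitzer (1968).
- Fornasier et al. (2021) identify neural networks from Hessians. Johnston et al. (2023) find rank-one matrices in a subspace by linearization. Ours is a Koszul-type linearization (see Kothari et al., 2024), followed by simultaneous diagonalization (Leurgans et al., 1993).
- Exploring first and then running a linearized bandit follows Liu and Wang (2023).

### 1.3 Paper Organization

Sect. 2 gives the setting. Sects. 3, 4 and 5 treat identifiability, estimation and regret. Sect. 6 concludes, and the appendix contains all proofs.

## 2 Preliminaries

A POMDP $M$ has $X\ge2$ states, $Y$ observations and $A\ge2$ actions. Column $O_x$ of $O\in\mathbb R^{Y\times X}$ is the observation law in state $x$. Action $a$ has a row-stochastic transition matrix $T_a$ and a vector $r_a$ of mean rewards. Rewards lie in $[0,1]$.

A memoryless policy is a row-stochastic matrix $\pi\in\mathbb R^{Y\times A}$. Let $\mathcal P$ consist of those with all entries at least $\pi_{\min}$, where $0\le\pi_{\min}\le1/(2A)$. The policy $\pi$ acts as the state-based policy $O^\top\pi$, with transition matrix $P_\pi$ and reward vector $r_\pi$. Every POMDP below is assumed to satisfy the following.

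**Assumption 1 (Ergodicity).** $P_\pi$ is irreducible for all $\pi\in\mathcal P$.

Write $\omega_\pi$ for the stationary distribution, $\eta(\pi)=\omega_\pi^\top r_\pi$, and $\eta^+=\max_{\mathcal P}\eta$. The deviation matrix $Z_\pi=(I-P_\pi+\mathbf 1\omega_\pi^\top)^{-1}-\mathbf 1\omega_\pi^\top$ satisfies
$$Z_\pi\mathbf 1=0,\qquad Z_\pi(I-P_\pi)=(I-P_\pi)Z_\pi=I-\mathbf 1\omega_\pi^\top .$$
Our mixing parameter is $\tau=1+\max_{\mathcal P}\|Z_\pi\|_\infty$, using the maximum absolute row sum. Unmarked norms are Euclidean or Frobenius. *Generic* means outside a proper algebraic subset.

**Definition 1.** The *steady-state program* of $M$ is the polytope of distributions $\mu$ on state-action pairs with $\sum_a\mu_{\cdot a}^\top(I-T_a)=0$, together with the function $\sum_a\mu_{\cdot a}^\top r_a$ on it. Two POMDPs are *equivalent* if, after relabeling states, they have the same observation matrix and program.

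Let $e$ be the last unit vector of $\mathbb R^X$. Let $C_a$ be $I-T_a$ with its last column replaced by $r_a$. The entries of the $C_a$ are free coordinates for $(T,r)$. Let $\mathcal Z$ be the space of complex $Y\times A$ matrices with equal row sums. For $z\in\mathcal Z$ define
$$L(z)=\sum_a\operatorname{diag}(O^\top z_{\cdot a})\,C_a,\qquad F=\det L,\qquad w^\top=e^\top\operatorname{adj}L,\qquad D=w^\top\mathbf 1 .$$
The polynomials $F$ and $D$ are homogeneous of degrees $X$ and $X-1$.

**Lemma 2.** *On $\mathcal P$ we have $D\neq0$ and $\eta=F/D$. Two POMDPs have the same program if and only if $C'_a=C_aG$ for all $a$, for some invertible $G$ with $e^\top G=e^\top$. Equivalent POMDPs have the same $\eta$.*

## 3 Identifying the POMDP from its Average Rewards

By Lemma 2, the equivalence class is the most that $\eta$ can determine.

**Theorem 3 (Identifiability).** *Fix $O$ with pairwise distinct columns. Call $M'$ a competitor of $M$ if it has at most $X$ states and the same $\eta$ on $\mathcal P$.*

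*(a) Suppose that $E=C_1-C_2$ is invertible and $c^\top=e^\top E^{-1}$ has no zero entry. Then every competitor has $X$ states and observation matrix $O$, up to relabeling.*

*(b) If $A\ge3$, then for generic $(T,r)$ every competitor is equivalent to $M$.*

*(c) If $A=2$, there is a nonempty open set of $(T,r)$ on which $M$ has an inequivalent competitor.*

Competitors need not be generic, and $O$ need not have full column rank.

**Remark 1 (where the sensor appears).** Extend $\eta$ as a rational function, and let $e_a$ be the unit vectors of $\mathbb R^A$. Eq. 4 below gives, for generic $v\in\mathbb R^Y$,
$$\lim_{t\to\infty}\frac{t}{\eta\big(\pi+t\,v(e_1-e_2)^\top\big)}=\sum_{x}\frac{c_x}{\langle O_x,v\rangle}.$$
Each hidden state is a pole of this limit.

**Remark 2 (distinct columns are necessary).** Suppose $O_x=O_j$. Replace each $C_a$ by $UC_a$, where $U$ is close to $I$, mixes only rows $x$ and $j$, and fixes $\mathbf 1$. Then $L$ becomes $UL$, so $1/\eta=e^\top L^{-1}\mathbf 1$ is unchanged. The invariant $C_1C_2^{-1}$ of the program is conjugated by $U$. Generically this gives a continuum of inequivalent competitors.

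Let $\eta_{\rm MDP}$ be the value of the program. Let $\eta^*$ be the supremum of the long-run average reward over history-dependent policies.

**Corollary 4 (Sensing and Memory).** *In case (b), $\eta$ determines $\eta_{\rm MDP}$ and the average reward of every positive state-based policy. Whenever $\eta^*<\eta_{\rm MDP}$, it does not determine $\eta^*$.*

## 4 Learning the Parameters from Episode Totals

Theorem 3 relies on extrapolation far outside $\mathcal P$ and says nothing about noise. We now give a stable method. In each episode the learner chooses a policy in $\mathcal P$ and a duration, and is told only the total reward. The state is never reset.

### 4.1 The local model

Let $\pi_0$ be the uniform policy, with associated $P_0,r_0,\omega,Z,\eta_0$. Put $h=Zr_0$ and $\omega_{\min}=\min_x\omega_x$.

Set $k=A-1$ and identify the zero-sum vectors of $\mathbb R^A$ isometrically with $\mathbb R^k$. Projecting the action index onto this space turns $(T_a(x,j))_{a,j}$ into a matrix $W_x\in\mathbb R^{k\times X}$ with $W_x\mathbf 1=0$. It turns $(r_a(x)+(T_ah)(x))_a$ into the *advantage vector* $q_x\in\mathbb R^k$. Let $K_x=W_xZ$, with columns $K_{xj}$.

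Write a policy as $\pi_0+\xi$ with $\xi\in\mathbb R^{Y\times k}$, and let $u=O^\top\xi$ have rows $u_x$. Define $K(u)_{xj}=\langle u_x,K_{xj}\rangle$ and $q(u)_x=\langle u_x,q_x\rangle$.

**Lemma 5.** *Let $\theta=(O,\eta_0,\omega,K,q)$. For $\pi\in\mathcal P$ we have $\|(I-K(u))^{-1}\|_\infty\le2\tau$ and*
$$\omega_\pi^\top=\omega^\top(I-K(u))^{-1},\qquad \eta(\pi)=\Psi(\pi,\theta):=\eta_0+\omega^\top(I-K(u))^{-1}q(u).\tag{1}$$
*These identities also hold when $\pi$ and $\pi_0$ are replaced by any positive state-based policies.*

Hence $\theta$ determines the equivalence class, and it is our target. Let $\Pi_x$ be the orthogonal projector onto $q_x^\perp$. For $\beta\in\mathbb R^{X\times k}$ define
$$\Phi(\beta)=\big(\Pi_x(W_x\beta-\beta^\top W_x^\top)\Pi_x\big)_{x\le X}.$$

**Assumption 2 (Full Column Rank).** $\sigma_X(O)>0$.

**Assumption 3 (Action Diversity).** For some $\kappa\in(0,1]$:

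- (i) $\|\Pi_xq_j\|\ge\kappa$ for all $x\ne j$;
- (ii) $\|\Phi(\beta)\|\ge\kappa\|\beta\|$ whenever $\mathbf 1^\top\beta=0$.

From now on $\Lambda$ denotes a quantity bounded by a universal polynomial in
$$X,\ Y,\ A,\ \tau,\ 1/\sigma_X(O),\ 1/\omega_{\min},\ 1/\kappa,\ \log(n/\delta),$$
where $n$ is the number of steps and $\delta$ the failure probability. It may change from line to line. The learner knows the dimensions and bounds on the other parameters.

### 4.2 Recovery of the parameters

**Algorithm 1.** All quantities are empirical, and linear systems are solved by least squares.

1. Estimate the value and first three derivatives of $\xi\mapsto\eta(\pi_0+\xi)$ at $0$ by interpolation (App. D). Call the gradient $g$ and the Hessian $H$.
2. Let $\mathcal V\subset\mathbb R^Y\otimes\mathbb R^k$ be the span of the top $2X-1$ left singular vectors of $[g,H]$.
3. An element $S$ of $\mathcal V\otimes\mathbb R^k$ has slices $S_y\in\mathbb R^{k\times k}$. On this space, let $S^1,\dots,S^X$ be the bottom $X$ right singular vectors of $S\mapsto(S_y-S_y^\top)_y$.
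4. Put $\Gamma(R)_{yi}=\langle S^i_y,R\rangle$. Draw $\lceil\log_2(2/\delta)\rceil$ matrices $R$ uniformly from $[-1,1]^{k\times k}$. Keep the one for which $\Gamma(I)^\dagger\Gamma(R)$ has the largest minimum eigenvalue gap. Apply $\Gamma(I)$ to its eigenvectors and scale each result to have sum one. These are the columns of $O$.
5. Let $g_x$ and $H_{xj}$ be the blocks of the gradient and Hessian of $f(u)=\eta(\pi_0+(O^\dagger)^\top u)$. Form the $Xk\times X$ matrix with blocks
$$B_{xj}=\Big(I-\frac{g_xg_x^\top}{\|g_x\|^2}\Big)\frac{H_{xj}\,g_j}{\|g_j\|^2}.$$
Solve $B\omega=0$, $\mathbf 1^\top\omega=1$, and set $q_x=g_x/\omega_x$.
6. For each coordinate $(x,i)$ of $u$, compute the partial derivative $\dot B$ using the third derivative of $f$. Solve $B\dot\omega=-\dot B\omega$, $\mathbf 1^\top\dot\omega=0$. Row $i$ of $K_x$ is $\dot\omega^\top/\omega_x$.

**Theorem 6 (Learning Parameters).** *Under Asm. 1–3, run Algorithm 1 with $n\ge\Lambda$ steps of interaction. It uses polynomially many linear-algebra operations of polynomial size. With probability at least $1-\delta$, up to relabeling,*
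$$\|\widehat\theta-\theta\|\le\frac{\Lambda}{\sqrt n},\qquad \max_{\pi\in\mathcal P}|\Psi(\pi,\widehat\theta)-\eta(\pi)|\le\frac{\Lambda}{\sqrt n}.$$

Experiments near one policy therefore predict the value of every policy, including the global maximizer. The next result shows that Asm. 3 typically hides no exponential factor.

**Proposition 7.** *Let $A\ge6$.*

*(a) For every $X\ge2$, Asm. 3 holds generically.*

*(b) Let $X\ge60$ and $0<s\le1$. Starting from any POMDP, add independent $\mathcal N(0,s^2)$ noise to each mean reward and independent $\mathcal N(0,s^2(I-\mathbf 1\mathbf 1^\top/X))$ noise to each transition row. Let $\mathcal E$ be the event that the result is a POMDP satisfying Asm. 1 with $\tau\le\bar\tau$. For some $\kappa=1/\operatorname{poly}(X,A,\bar\tau,1/s,1/\delta)$, the probability that $\mathcal E$ occurs and Asm. 3 fails is at most $\delta$.*

## 5 Regret from Episode Totals

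**The algorithm.** Given a horizon $N$, put $m=\lceil\sqrt N\rceil$ and run Algorithm 1 for $m$ steps. Define $\phi(\pi)=\nabla_\theta\Psi(\pi,\widehat\theta)$. Split the remaining time into episodes of length $m$. Write $\phi_i=\phi(\pi_i)$ and let $\bar r_i$ be the average reward of episode $i$. Before episode $j$ compute
$$V_j=I+\sum_{i<j}\phi_i\phi_i^\top,\qquad \vartheta_j=V_j^{-1}\sum_{i<j}\phi_i\big(\bar r_i-\Psi(\pi_i,\widehat\theta)\big).$$
With confidence radius $\rho=\Lambda/\sqrt m$, play
$$\pi_j\in\arg\max_{\pi\in\mathcal P}\ \Psi(\pi,\widehat\theta)+\phi(\pi)^\top\vartheta_j+\rho\|\phi(\pi)\|_{V_j^{-1}}.$$
As in SM-UCRL, the maximization is left to an oracle.

**Theorem 8 (Regret Bound).** *Under Asm. 1–3, with probability at least $1-\delta$, the total reward over $N$ steps is at least $N\eta^+-\Lambda\sqrt N$.*

**Remark 3 (comparison with SM-UCRL).** The benchmark and the rate in $N$ are those of SM-UCRL, although the learner sees no observation or action. We need neither invertible transition matrices nor $\pi_{\min}>0$. In exchange we need Asm. 3, the bound involves $\tau$ in place of the diameter, and we have not optimized the degree of $\Lambda$.

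## 6 Conclusion

The average rewards of memoryless policies generically determine the sensor and the steady-state program of a POMDP, and under nondegeneracy conditions both can be learned efficiently. We leave two questions open. **1)** Identifiability starts at three actions, while our efficient method is shown to apply from six. **2)** Theorem 3 allows $Y<X$, but we have no finite-sample bound in that regime.

## Table of Notation

| Symbol | Meaning |
|---|---|
| $\eta,\ \eta^+,\ \tau$ | average reward, its maximum over $\mathcal P$, mixing parameter |
| $C_a,\ L,\ F,\ D,\ w$ | determinantal representation of $\eta$ |
| $W_x,\ K_x,\ q_x,\ \theta$ | local model at the uniform policy |
| $\Phi,\ \kappa,\ \Lambda$ | diversity map, its lower bound, polynomial factor |

## Appendix A. Organization of the Appendix

App. B proves the two lemmas, and Apps. C–F prove the remaining statements. We use the following standard results.

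**Hilbert–Burch** (Eisenbud, 1995, Thms. 18.18 and 20.15). Let $L$ be an $X\times X$ matrix of complex linear forms and $w^\top=e^\top\operatorname{adj}L$, so that $w$ lists the signed maximal minors of the first $X-1$ columns. Suppose $\{w=0\}$ has codimension at least two. Then the scheme defined by $w$ is Cohen–Macaulay of pure codimension two, and those columns generate all polynomial vectors $\ell$ with $w^\top\ell=0$. By comparing degrees, the entries of $w$ are linearly independent, and any such $\ell$ with linear entries is a constant combination of those columns.

**Serre's criterion** (Eisenbud, 1995, Thm. 18.15). A Cohen–Macaulay scheme whose singular locus has codimension at least two in it is normal. If it is also connected, it is reduced and irreducible.

**Matrix perturbation** (Stewart and Sun, 1990). Singular subspaces, pseudo-inverses of full-rank matrices and simple eigenpairs are locally Lipschitz. The Lipschitz constant and inverse radius are polynomial in the dimension, the norm, the relevant inverse gap or inverse singular value, and the eigenvector condition number. The eigenvalues of a diagonalizable matrix obey such a bound with no gap condition.

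## Appendix B. Proofs of Lemmas 2 and 5

**Lemma 2.** The first $X-1$ columns of $L(\pi)$ are those of $I-P_\pi$. By irreducibility they are independent, and $\omega_\pi$ spans their orthogonal complement. So $w\neq0$, and $w^\top L=Fe^\top$ gives $w=D\omega_\pi$ and $F=w^\top r_\pi=D\eta$.

Stack the $C_a$ into an $XA\times X$ matrix. Its first $X-1$ columns are independent. They span the orthogonal complement of the polytope, because the polytope contains a strictly positive point. Two programs therefore agree exactly when these spans agree and the last columns differ by an element of the span. This is the stated condition on $G$. Replacing $L$ by $LG$ multiplies both $F$ and $D$ by $\det G$. ∎

**Lemma 5.** Let $\Delta=P_\pi-P_0$. Then $K(u)=\Delta Z$ and $q(u)=r_\pi-r_0+\Delta h$. Multiplying $\omega_\pi^\top(I-P_0)=\omega_\pi^\top\Delta$ by $Z$ gives
$$\omega_\pi^\top-\omega^\top=\omega_\pi^\top K(u).$$
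Applying this to $r_0$ gives $\eta(\pi)-\eta_0=\omega_\pi^\top q(u)$.

From $\Delta=(I-P_0)-(I-P_\pi)$ we get $Z_\pi\Delta Z=Z_\pi-Z+\mathbf 1\omega_\pi^\top Z$. Since $\Delta\mathbf 1=0$, it follows that $(I+\Delta Z_\pi)(I-K(u))=I$. This proves Eq. 1 and the norm bound. The identities used only the irreducibility of the two chains. ∎

## Appendix C. Proofs of Theorem 3 and Corollary 4

Primes denote the quantities of a competitor. For $v\in\mathbb C^Y$ let $\Delta_v=\operatorname{diag}(O^\top v)$. Then $\Delta_{\mathbf 1}=I$, and only diagonal matrices commute with every $\Delta_v$.

**Step 1 (the sensor).** At $z=v(e_1-e_2)^\top$ we have $L=\Delta_vE$, so
$$F=\det E\prod_x\langle O_x,v\rangle,\tag{2}$$
$$D=\det E\sum_xc_x\prod_{j\ne x}\langle O_j,v\rangle,\tag{3}$$
$$D/F=\sum_xc_x/\langle O_x,v\rangle.\tag{4}$$
Distinct probability vectors are not proportional, so the polynomials in Eqs. 2 and 3 are coprime. A nonconstant common factor of $F$ and $D$ would be homogeneous and would restrict to a nonconstant common factor of these. Hence $F$ and $D$ are coprime.

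The homogeneous polynomial $FD'-F'D$ vanishes on $\mathcal P$, and therefore on $\mathcal Z$. Thus $D$ divides $D'$, which is nonzero of degree at most $X-1$. It follows that $M'$ has $X$ states and
$$(F',D')=\lambda(F,D)\quad\text{for a constant }\lambda\ne0.\tag{5}$$
Unique factorization in Eq. 2, and the fact that columns sum to one, prove (a). Relabel $M'$ so that $O'=O$.

**Step 2 (two components).** Fix $J$ with $\det J=1$ and $\mathbf 1^\top J=e^\top$, and put $\widetilde L=L^\top J$. Then $\det\widetilde L=F$, and the vector defined by $\widetilde w^\top=e^\top\operatorname{adj}\widetilde L$ is $\widetilde w=(\operatorname{adj}L)\mathbf 1$.

Where $F=0$, the adjugate has rank at most one, so $\widetilde w\,w^\top=D\operatorname{adj}L$. Consequently
$$\{F=D=0\}\subset\{w=0\}\cup\{\widetilde w=0\}.\tag{6}$$

**Step 3 (primality).** We show that for $A\ge3$ and generic $(C_a)$, the ideals $(w)$ and $(\widetilde w)$ are prime of codimension two. Let $V\subset\mathcal Z$ be the scheme defined by either ideal. Let $\mathcal M(z)$ be the corresponding $X\times(X-1)$ matrix, whose maximal minors define $V$. We may assume the hypothesis of (a), which is generic.

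The subspace $\mathcal Z_x=\{z:O_x^\top z=0\}$ has codimension $A$. By Eq. 3, $D$ is not identically zero on it. Since $D=w^\top\mathbf 1=e^\top\widetilde w$ vanishes on $V$, the set $V\cap\mathcal Z_x$ has codimension at least $A+1\ge4$ in $\mathcal Z$.

For $z\notin\bigcup_x\mathcal Z_x$, each row of $L(z)$ is a nontrivial combination of the corresponding rows of the $C_a$. So $(z,C)\mapsto\mathcal M(z)$ is a submersion there. Apply generic smoothness (Hartshorne, 1977, Cor. III.10.7) to the projection onto $C$ of the preimage of each rank stratum. It shows that, for generic $C$, the map $z\mapsto\mathcal M(z)$ is transverse to all strata on this open set.

The stratum of rank $X-2$ has codimension two, and the maximal minors define it locally as a smooth scheme, as one sees by taking a Schur complement. Lower strata have codimension at least six.

Thus $V$ is smooth of codimension two outside a set of codimension at least four in $\mathcal Z$. It is Cohen–Macaulay by Hilbert–Burch, and connected because it is a cone. Serre's criterion proves the claim.

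**Step 4 (matching the representations).** Where $w'=0$ we have $F'=D'=0$. By Eqs. 5 and 6, the set $\{w'=0\}$ lies in the union of the two varieties of Step 3, so Hilbert–Burch applies to $L'$. This set contains the origin and has pure codimension two. It therefore contains one of the two varieties. Let $(L_*,w_*)$ be the corresponding pair, either $(L,w)$ or $(\widetilde L,\widetilde w)$.

By primality, the entries of $w'$ lie in the ideal $(w_*)$. Both vectors have degree $X-1$, so $w'^\top=\lambda w_*^\top U$ for a constant matrix $U$. This matrix is invertible because the entries of $w'$ are independent. Now
$$w_*^\top(UL'-L_*)=(F'/\lambda-F)e^\top=0.$$
Hilbert–Burch gives a constant matrix $G$ with
$$UL'=L_*G,\qquad e^\top G=e^\top.\tag{7}$$
Taking determinants shows that $G$ is invertible.

**Step 5 (the third action).** Put $E_a=C_a-C_3$ for $a=1,2$. Generically both are invertible and $E_2E_1^{-1}$ is not diagonal. Evaluate Eq. 7 at $z=v(e_a-e_3)^\top$, and multiply on the right by the inverse of the same identity at $v=\mathbf 1$.

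If $L_*=\widetilde L$, the result is
$$U\Delta_vU^{-1}=E_a^\top\Delta_vE_a^{-\top}\qquad(a=1,2).$$
Then $(E_2E_1^{-1})^\top$ commutes with every $\Delta_v$, a contradiction.

So $L_*=L$, the result is $U\Delta_vU^{-1}=\Delta_v$, and $U$ is diagonal. From $D'=\lambda D$ we get $w^\top(U\mathbf 1-\mathbf 1)=0$. The entries of $w$ are independent, so $U=I$. Evaluating Eq. 7 at $z=\mathbf 1e_a^\top$ gives $C'_a=C_aG$ for every action, and $G=E_1^{-1}E_1'$ is real. Lemma 2 now proves (b).

**Step 6 (two actions).** Let $A=2$ and $Q=C_2E^{-1}$. With $v=\pi_{\cdot1}$ we have $L(\pi)=(\Delta_v+Q)E$, so
$$1/\eta(\pi)=c^\top(\Delta_v+Q)^{-1}\mathbf 1 .$$
Transposing this scalar shows that it is unchanged when $Q$ is replaced by $Q'=\operatorname{diag}(c)^{-1}Q^\top\operatorname{diag}(c)$. Define $M'$ by $C_2'=Q'E$ and $C_1'=C_2'+E$.

To see that $M'$ can be a valid POMDP, start from a positive $T_1$ and $r_1\in(0,1)^X$, and take $T_2=(I+T_1)/2$ and $r_2=r_1/2$. Then $E=C_2$, the vector $c$ is a positive multiple of the stationary distribution, and $Q=Q'=I$. By continuity, $M'$ is valid for all $M$ in a neighborhood of this model.

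Since $(Q,E)$ are free coordinates, $Q'\neq Q$ on a dense open subset of that neighborhood. An equivalence must fix the labels, as the columns of $O$ are distinct, and must preserve $Q$, by Lemma 2. This proves (c). ∎

**Corollary 4.** The frequency of a positive state-based policy is the unique point of the polytope with the given conditional action laws. So the first claim follows from (b).

For the second, let $M_\varepsilon$ have transitions $(1-\varepsilon)I+\varepsilon T_a$. It is equivalent to $M$. The hidden MDP is communicating, so its optimality equation has a solution $(\eta_{\rm MDP},h^*)$. Then $(\eta_{\rm MDP},h^*/\varepsilon)$ solves the equation for $M_\varepsilon$, with the same action gaps. By telescoping, any policy earns $\eta_{\rm MDP}$ minus its long-run average gap.

Guess the state whose column of $O$ is closest to the empirical law of the last $\ell$ observations, and play an action with zero gap in that state. The guess is wrong with probability at most $\ell\varepsilon+o(1)$, where $o(1)\to0$ as $\ell\to\infty$, uniformly in $\varepsilon$. Hence $\eta^*(M_\varepsilon)\to\eta_{\rm MDP}$ as $\varepsilon\to0$. ∎

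## Appendix D. Proof of Theorem 6

The steps follow those of Algorithm 1. After Step 1, we show that each is correct on exact input and has condition number at most $\Lambda$.

**Step 1 (derivatives).** Under a fixed policy, put $h_\pi=Z_\pi r_\pi$. The Poisson equation writes the reward at time $t$ as
$$\eta(\pi)+h_\pi(x_t)-h_\pi(x_{t+1})+d_t,$$
where $d_t$ is a martingale difference with $|d_t|\le2\tau$. So an episode of length $\ell$, from any initial state, has average reward
$$\eta(\pi)+\zeta+\zeta',\qquad \zeta\text{ conditionally }(2\tau/\sqrt\ell)\text{-sub-Gaussian},\quad|\zeta'|\le2\tau/\ell.\tag{8}$$

Let $\xi$ be a sum of at most three coordinate vectors, with repetition allowed. By Eq. 1, the $i$th Taylor coefficient of $t\mapsto\eta(\pi_0+t\xi)$ has size at most $\Lambda^i$. Take $d=\lceil\log_2n\rceil$. For a suitable $t_0=1/\Lambda$ and all $|t|\le t_0$, the policy lies in $\mathcal P$ and the degree-$d$ Taylor polynomial has error at most $2^{-d}$.

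Divide the $n$ steps equally among all these directions and the $d+1$ Chebyshev nodes of $[-t_0,t_0]$. By Eq. 8, with probability $1-\delta/2$ every value is estimated within $\Lambda/\sqrt n$. The Lebesgue constant is $O(\log d)$, so each interpolant is uniformly within $\Lambda/\sqrt n$ of the Taylor polynomial.

Markov's polynomial inequality loses a factor of at most $(d^2/t_0)^3$ on the first three derivatives. Polarization then gives the derivative tensors within $\Lambda/\sqrt n$.

**Step 2 (range of the Hessian).** Let $\mathbb R_0^X$ denote the zero-sum vectors. Applying Asm. 3(ii) to rank-one matrices gives
$$\sum_x\|\Pi_xW_xb\|^2\ge\kappa^2\|b\|^2/4\qquad(b\in\mathbb R_0^X).\tag{9}$$
On $\mathbb R^X\times\mathbb R_0^X$ define
$$\mathcal A(\alpha,b)=\sum_xO_x\otimes(\alpha_xq_x+\omega_xW_xb).$$
Its smallest singular value is at least $1/\Lambda$. Indeed, Asm. 2 recovers each bracket, applying $\Pi_x$ and Eq. 9 recovers $b$, and $\|q_x\|\ge\kappa$ then recovers $\alpha$.

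Let $\bar Z$ be $Z$ followed by orthogonal projection onto $\mathbb R^X_0$. It kills $\mathbf 1$. On $\mathbb R_0^X$ its inverse is $I-P_0$ followed by the same projection, which has norm at most $\Lambda$.

Since $\mathcal A^\top\xi=(q(u),\sum_x\omega_xW_x^\top u_x)$, expanding Eq. 1 gives
$$g=\mathcal A(\omega,0),\qquad H=\mathcal A\begin{pmatrix}0&\bar Z^\top\\ \bar Z&0\end{pmatrix}\mathcal A^\top .$$
Because $\mathbf 1^\top\omega=1$, the map $(t,\alpha,b)\mapsto(t\omega+\bar Z^\top b,\bar Z\alpha)$ has a right inverse of norm at most $\Lambda$. Hence $[g,H]$ has range $\mathcal V=\operatorname{range}\mathcal A$, of dimension $2X-1$, and its nonzero singular values are at least $1/\Lambda$.

**Step 3 (symmetric slices).** Every element of $\mathcal V\otimes\mathbb R^k$ has the form
$$S=\sum_xO_x\otimes(q_x\alpha_x^\top+\omega_xW_x\beta),\qquad \alpha_x\in\mathbb R^k,\quad\mathbf 1^\top\beta=0.$$
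Let $\epsilon=\|(S_y-S_y^\top)_y\|$. By Asm. 2, for every $x$,
$$\|q_x\alpha_x^\top-\alpha_xq_x^\top+\omega_x(W_x\beta-\beta^\top W_x^\top)\|\le\Lambda\epsilon.$$
Multiplying on both sides by $\Pi_x$ gives $\|\Phi(\beta)\|\le\Lambda\epsilon$, and so $\|\beta\|\le\Lambda\epsilon$. Substituting back gives $\|\Pi_x\alpha_x\|\le\Lambda\epsilon$.

Thus $S$ is within $\Lambda\epsilon$ of the span of the $X$ tensors $O_x\otimes p_xp_x^\top$, where $p_x=q_x/\|q_x\|$. These tensors belong to $\mathcal V\otimes\mathbb R^k$ and have symmetric slices. They therefore span the kernel, and all other singular values are at least $1/\Lambda$.

**Step 4 (observation matrix).** An orthonormal basis of the kernel has the form $S^i=\sum_x\Xi_{xi}\,O_x\otimes p_xp_x^\top$. Asm. 2 gives $\|\Xi\|,\|\Xi^{-1}\|\le\Lambda$. Then
$$\Gamma(I)=O\Xi,\qquad\Gamma(I)^\dagger\Gamma(R)=\Xi^{-1}\operatorname{diag}(p_x^\top Rp_x)\,\Xi .$$
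So $\Gamma(I)$ maps unit eigenvectors to multiples of the $O_x$, with coefficients of size at least $1/\Lambda$.

By Asm. 3(i) and $\|q_x\|\le\Lambda$, each $p_xp_x^\top-p_jp_j^\top$ with $x\ne j$ has an entry of size at least $1/\Lambda$. Conditioning on the other entries of $R$, the corresponding gap is below $t$ with probability at most $\Lambda t$. Each draw therefore has all gaps at least $1/\Lambda$ with probability at least $1/2$, and some draw does with probability $1-\delta/2$. Eigenvalues are stable for every draw, so selecting by the empirical gap retains a true gap of $1/\Lambda$.

**Step 5 (stationary distribution).** In the coordinates $u$, Eq. 1 gives
$$g_x=\omega_xq_x,\qquad H_{xj}=\omega_xK_{xj}q_j^\top+\omega_jq_xK_{jx}^\top .$$
Hence $B_{xj}=(\omega_x/\omega_j)\Pi_xK_{xj}$. With entrywise division, this says
$$(Bv)_x=\omega_x\Pi_xW_x\bar Z(v/\omega)\qquad(v\in\mathbb R^X).$$
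In particular $B\omega=0$. By Eq. 9, $v/\omega$ is always within $\Lambda\|Bv\|$ of a constant vector. Therefore $v\mapsto(Bv,\mathbf 1^\top v)$ has smallest singular value at least $1/\Lambda$. This recovers $\omega$ and $q$.

**Step 6 (dynamics).** Lemma 5 holds at every nearby base policy. So $B(u)\omega(u)=0$ and $\mathbf 1^\top\omega(u)=1$ for all small $u$. Differentiating gives the system in the algorithm, whose matrix is that of Step 5.

The entries of $\dot B$ are rational expressions of bounded degree in the first three derivatives of $f$. Their denominators are products of terms $\|g_x\|^2\ge(\omega_{\min}\kappa)^2$. By Eq. 1, the solution $\dot\omega^\top$ is $\omega_x$ times row $i$ of $K_x$.

**Step 7 (bringing the bounds together).** There is a fixed number of stages, and in each the norms and relevant inverse gaps are at most $\Lambda$. The argument holds for any orthonormal bases, so each empirical basis can be compared with a nearby exact one. For $n\ge\Lambda$, the perturbation bounds of App. A give $\|\widehat\theta-\theta\|\le\Lambda/\sqrt n$.

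By Lemma 5, the inverse in Eq. 1 remains bounded by $4\tau$ on a ball of radius $1/\Lambda$ around $\theta$, uniformly in $\pi\in\mathcal P$. On this ball,
$$\|\nabla_\theta\Psi\|,\ \|\nabla^2_\theta\Psi\|\le\Lambda.\tag{10}$$
The uniform prediction bound follows. ∎

## Appendix E. Proof of Theorem 8

If $m\le\Lambda$, the regret is at most $N\le\Lambda\sqrt N$. Otherwise Theorem 6 applies. We give each of the three probabilistic statements below failure probability $\delta/3$.

**Step 1 (linearization).** On the event of Theorem 6, $\vartheta=\theta-\widehat\theta$ has norm at most $\Lambda/\sqrt m$. By Eq. 10, for all $\pi\in\mathcal P$,
$$\|\phi(\pi)\|\le\Lambda,\qquad|\eta(\pi)-\Psi(\pi,\widehat\theta)-\phi(\pi)^\top\vartheta|\le\Lambda/m.$$
Together with Eq. 8, this gives
$$\bar r_i-\Psi(\pi_i,\widehat\theta)=\phi_i^\top\vartheta+\zeta_i+b_i,$$
where $|b_i|\le\Lambda/m$ and $\zeta_i$ is conditionally $\sigma$-sub-Gaussian with $\sigma=2\tau/\sqrt m$.

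**Step 2 (confidence set).** Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability $1-\delta/3$, for all $j$,
$$\Big\|\sum_{i<j}\phi_i\zeta_i\Big\|^2_{V_j^{-1}}\le2\sigma^2\log\big(3\sqrt{\det V_j}/\delta\big).$$
There are at most $m$ episodes, so the right side is at most $\Lambda/m$. Also $\|\sum_{i<j}\phi_ib_i\|^2_{V_j^{-1}}\le\sum_ib_i^2\le\Lambda/m$. Adding the regularization error $\|\vartheta\|$ gives $\|\vartheta_j-\vartheta\|_{V_j}\le\rho$.

**Step 3 (summing over episodes).** Optimism gives
$$\eta^+-\eta(\pi_j)\le2\rho\|\phi_j\|_{V_j^{-1}}+\Lambda/m.$$
Since $\det V_{j+1}=(1+\|\phi_j\|^2_{V_j^{-1}})\det V_j$ and $\|\phi_j\|\le\Lambda$, we have $\sum_j\|\phi_j\|^2_{V_j^{-1}}\le\Lambda$. Cauchy–Schwarz then yields $m\sum_j(\eta^+-\eta(\pi_j))\le\Lambda m$.

By Eq. 8 and Azuma's inequality, the collected reward is within $\Lambda m$ of $m\sum_j\eta(\pi_j)$ with probability $1-\delta/3$. The initial phase and a final incomplete episode cost at most $2m$. ∎

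## Appendix F. Proof of Proposition 7

**Step 1 (genericity).** For fixed action averages $(P_0,r_0)$, the pair $(W,q)$ is an invertible linear function of the remaining parameters. So (i) is generic.

Let $\beta_j$ be the rows of $\beta$ and $W_{xj}$ the columns of $W_x$. For $q_x\ne0$, block $x$ of $\Phi(\beta)$ vanishes exactly when
$$q_x\wedge\sum_jW_{xj}\wedge\beta_j=0.$$
Condition (ii) is thus a polynomial rank condition, and one example suffices. Adding a common vector to all rows of $\beta$ changes nothing, so we may normalize by $\beta_X=0$. The columns $W_{xj}$ with $j<X$ are free.

Since $k\ge5$, we can choose vectors $q_x,a_x,b_x$ of which any five are independent. Choose $W$ so that the equations read
$$q_x\wedge(a_x\wedge\beta_{x-1}+b_x\wedge\beta_x)=0\quad(1\le x\le X),\qquad\beta_0=\beta_X=0 .$$
Suppose $x<X$ and $\beta_{x-1}=0$. Equation $x$ gives $\beta_x\in\operatorname{span}(q_x,b_x)$. Wedging equation $x+1$ with $b_{x+1}$ gives $\beta_x\in\operatorname{span}(q_{x+1},a_{x+1},b_{x+1})$. So $\beta_x=0$, and induction proves (a).

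**Step 2 (conditioning).** For (b), let $\Lambda$ denote a polynomial in $X,A,\bar\tau,1/s,1/\delta$. Identify $\mathbb R_0^X$ with $\mathbb R^\nu$, where $\nu=X-1$. On $\mathcal E$, the norms of $h$, $q_x$ and $\Phi$ are at most $\Lambda$.

The average of the noise over actions is independent of the rest. Condition on it, which fixes $h$; we may assume $\|h\|\le\Lambda$. Let $h_0$ be the projection of $h$ on $\mathbb R_0^X$. Then
$$W_x=\bar W_x+sG_x,\qquad q_x=\bar q_x+s(\zeta_x+G_xh_0),$$
with fixed means and independent standard Gaussian $G_x,\zeta_x$. Given all the $q_x$, the $W_x$ are independent Gaussians with covariance at least $s^2(1+\|h_0\|^2)^{-1}I$.

Restricting a skew form to a subspace cannot increase its norm, and deleting coordinates cannot increase the distance from a vector to a line. Cover the $k$ action coordinates by at most $k$ sets of five. At a polynomial cost in $\kappa$ and $\delta$, it then suffices to treat $k=5$.

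The $q_x$ are independent with covariance at least $s^2I$, so $\Pr(\|\Pi_xq_j\|\le t)\le t/s$. This gives (i) with probability $1-\delta/2$. Condition on such vectors, of norm at most $\Lambda$. The sines of their pairwise angles are at least some $\gamma=1/\Lambda$.

**Step 3 (a fixed matrix).** Let $\beta\in\mathbb R^{\nu\times5}$ have singular values $1=\sigma_1\ge\dots\ge\sigma_5$. For $0<\epsilon<1$, let $t_i$ be $\max(\sigma_i,\epsilon)$ rounded up to a power of two.

Let $\sigma'_1\ge\dots\ge\sigma'_4$ be the singular values of $\beta$ restricted to $q_x^\perp$. Interlacing gives $\sigma_i'\ge\sigma_{i+1}$. Also, $\sigma_1'$ is at least the sine of the angle between $q_x$ and a top right singular vector of $\beta$. The sine is a metric on lines, so $\sigma_1'\ge\gamma/2$ for at least $\nu$ states $x$.

In the singular bases of this restriction, entry $(i,j)$ of block $x$ of $\Phi(\beta)$ is
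$$\sigma_j'(W_x)_{ij}-\sigma_i'(W_x)_{ji}.$$
The six entries with $i<j$ involve disjoint entries of $W_x$. Each therefore contains an independent Gaussian term with standard deviation at least $\sigma'_i/\Lambda$. Three have $i=1$, two have $i=2$ and one has $i=3$. Multiplying over the $\nu$ states gives
$$\Pr\big(\|\Phi(\beta)\|\le\Lambda\epsilon\big)\le\Big(\frac{\Lambda\epsilon^6}{t_3^2t_4}\Big)^{\nu}.\tag{11}$$

**Step 4 (union bound).** There are at most $(3/\epsilon)^4$ patterns $(t_2,\dots,t_5)$. A matrix with a given pattern is $\sum_{i\le5}b_iv_i^\top$ with $\|b_i\|\le t_i$ and unit vectors $v_i\in\mathbb R^5$. These matrices have a $20\epsilon$-net, consisting of matrices with the same pattern, of size at most
$$(3/\epsilon)^{25}\prod_{i\le5}(3t_i/\epsilon)^\nu .$$
If $\mathcal E$ occurs and $\|\Phi(\beta)\|\le\epsilon\|\beta\|$ for some $\beta\neq0$, then the event in Eq. 11 occurs at some net point. Since $t_2t_5/t_3\le1$ and $\nu\ge58$, this has probability at most
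$$(3/\epsilon)^{29}(\Lambda\epsilon)^\nu\le(\Lambda\sqrt\epsilon)^\nu .$$
An inverse-polynomial choice of $\epsilon$ makes this at most $\delta/2$, which proves (ii). ∎
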